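\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ds}{\partial^{*}}

\title{On tail trend detection: relative risk under long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy storms may seem to have become more frequent because the climate has changed, or because a stationary climate has long memory. For a trend in the mean these explanations are hard to tell apart: the best rate of estimation deteriorates with the memory and can be arbitrarily slow. We show that the tail trend of de Haan, Klein Tank and Neves behaves differently. Let the observations be unknown increasing functions of a Gaussian sequence with unknown correlations. For Pareto type tails the trend in relative risk can be estimated at the minimax rate for independent data, up to a factor $n^{\eps}$, as soon as the correlations tend to zero, however slowly. The same holds for the extreme value index and for high quantiles. Under Berman's condition, which covers every Hurst exponent, a rank estimator of the trend achieves this rate without any domain of attraction assumption. Ergodicity alone is not sufficient, and the conclusion fails for long memory stochastic volatility. The proof rests on the Stokes phenomenon of the normal tail.
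\end{abstract}

\section{Introduction}\label{SecIntro}

Suppose that a rain gauge has recorded more heavy storms in recent decades than in earlier ones. One explanation is that the distribution of rainfall has changed. Another is that the weather has long memory, so that quiet and stormy epochs follow one another in a stationary climate. The second explanation is a standard objection to trend studies \citep{CL05}. For a trend in the mean no better method can remove the objection. Under Gaussian noise with Hurst exponent $H$, the total change over a record of length $n$ cannot be estimated with an error of smaller order than $n^{H-1}$ \citep[cf.][]{Ya88}. We ask whether a trend in the tail is subject to the same limitation.

We use the relative risk model of \citet{HKN15}. Let $F_s$ be the distribution function at time $s$, assumed continuous, and let $x^*$ be the right endpoint of $F_0$. The model is
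\begin{equation}\label{Model}
\lim_{x\uparrow x^*}\frac{1-F_s(x)}{1-F_0(x)}=e^{cs},
\end{equation}
where $c$ is the trend parameter. As in that paper there are fixed time points $0=s_0<s_1<\dots<s_m$, $m\ge1$, each standing for a period with $n$ observations $X_1(s_j),\dots,X_n(s_j)$ from $F_{s_j}$. Their order statistics are $X_{1,n}(s_j)\le\dots\le X_{n,n}(s_j)$ and their empirical distribution function is $\widehat F_j$. We drop the assumption of independence. Write
\begin{equation}\label{Latent}
X_i(s_j)=F_{s_j}^{\leftarrow}\bigl(\Phi(Z_i(s_j))\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function and each $Z_i(s_j)$ is standard normal. The case to keep in mind is that of a Gaussian sequence $(Z_i(s_j))_i$ whose correlations tend to zero slowly.

Let $\varphi=\Phi'$ and $\Psi=1-\Phi$. For a function $P$ and a number $t$ put
\[
A_P(u):=\Psi(u)+\varphi(u)P(u),\qquad S_t(u):=\Psi^{-1}\bigl(e^t\,\Psi(u)\bigr).
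\]
It will be proved (Appendix \ref{AppAux}) that
\begin{equation}\label{Approx}
G_j(u):=\frac1n\sum_{i=1}^n I_{\{Z_i(s_j)>u\}}\approx A_{P_j}(u),
\end{equation}
where $P_j$ is a random polynomial of degree $o(\log n)$ and the error is almost as small as for independent data. Thus long memory adds $\varphi$ times a polynomial to the tail. The addition need not be small compared with $\Psi$. A trend multiplies $\Psi$ by a constant, that is, it adds $\varphi$ times a multiple of the Mills ratio $\Psi/\varphi$. At a single threshold the two effects look the same. But \eqref{Model} is a statement about all high thresholds at once, and we shall see that this separates them, even though the transformation to the normal scale is unknown.

Our estimators fit the polynomials together with the trend. Fix $0<a<b<1$ and a constant $C>1$ that bounds the parameters. Put
\[
R:=\sqrt{\log n},\qquad I_n:=\{u:\ n^{a-1}\le\Psi(u)\le n^{b-1}\}.
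\]
So we use thresholds whose expected number of exceedances lies between $n^a$ and $n^b$. Below $z$ is a complex variable.

\begin{description}
\item[(i)] First let $F_0$ be arbitrary. For $j\ge1$ define
\[
T_j(t):=\frac1n\sum_{i=1}^n I_{\{X_i(s_j)>X_{n-[nt],n}(0)\}},\qquad 0\le t<1,
\]
and $T_j(t):=0$ for other $t$. Call $\theta\in[-C,C]$ \emph{$\eps$-admissible} if there are real polynomials $\tilde P_0,\tilde P_j$, bounded in modulus by $\eps/R$ for $|z|\le R/\eps$, such that
\begin{equation}\label{AdmA}
\bigl|T_j\bigl(A_{\tilde P_0}(u)\bigr)-A_{\tilde P_j}\bigl(S_\theta(u)\bigr)\bigr|\le n^{\eps-a/2}\,\Psi(u),\qquad u\in I_n.
\end{equation}
Take the smallest $\eps\in\{1/2,1/3,\dots,1/n\}$ for which a rational number is $\eps$-admissible. Let $\hat\theta_j$ be the first such number in a fixed enumeration, or a fixed point of the parameter set if there is none. Define
\[
\hat c^{A}:=\sum_{j=1}^m s_j\hat\theta_j\Big/\sum_{j=1}^m s_j^2 .
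\]
This estimator depends only on the ranks of the observations.

\item[(ii)] Next let $1-F_{s_j}(x)\sim e^{d_j}x^{-1/\gamma}$ with $\gamma>0$, so that $d_j=d_0+cs_j$. For $j\ge0$ call $(\tilde\gamma,\tilde d)\in[1/C,C]\times[-C,C]$ \emph{$\eps$-admissible} if there is a real polynomial $\tilde P$, bounded in modulus by $n^{\eps}$ for $|z|\le R/\eps$, such that
\begin{equation}\label{AdmB}
\Bigl|1-\widehat F_j\Bigl(\bigl(e^{\tilde d}/\Psi(u)\bigr)^{\tilde\gamma}\Bigr)-A_{\tilde P}(u)\Bigr|\le n^{\eps-a/2}\,\Psi(u),\qquad u\in I_n.
\end{equation}
Select a rational pair $(\hat\gamma_j,\hat d_j)$ by the rule in (i) and define
\[
\hat c^{B}:=\sum_{j=1}^m s_j(\hat d_j-\hat d_0)\Big/\sum_{j=1}^m s_j^2 .
\]
\end{description}

Inference for model \eqref{Model} and its nonparametric version has been developed by \citet{EHZ16}, \citet{MBDK20}, \citet{EFHNZ22} and \citet{BJ24}, under serial independence or short range dependence. Extreme value statistics under long memory has been studied by \citet{KS11} and \citet{SOS25}, among others. The expansion behind \eqref{Approx} goes back to \citet{DT89}, and the idea of fitting its terms to the data comes from \citet{Ef07} and \citet{SS18}. The present results differ from that work in the following respects.
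\begin{itemize}
\item The exponent in the rate of convergence does not depend on the memory. It is the optimal exponent for independent data, up to an arbitrarily small loss.
\item The correlations are neither modelled nor estimated. In case (ii) no rate of decay is required.
\item In case (i) the distribution $F_0$ need not be in a domain of attraction.
\end{itemize}
Appendix \ref{AppAlt} gives a fuller comparison.

Section \ref{SecResults} contains the rates of convergence, a test for a trend and three lower bounds. Section \ref{SecDisc} discusses their scope. The upper bounds are proved in section \ref{SecProofs} and the lower bounds in Appendix \ref{AppLower}.

\section{Results}\label{SecResults}

Fix $\beta>0$. Each estimator requires a second order condition on the marginal distributions.

\medskip
{\sc Condition A}\hspace{0.2cm} We have $|c|s_m\le C$, and for all $j$ and all $x$ with $0<1-F_0(x)\le1/C$,
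\[
\Bigl|\frac{1-F_{s_j}(x)}{1-F_0(x)}-e^{cs_j}\Bigr|\le C\bigl(1-F_0(x)\bigr)^{\beta}.
\]

{\sc Condition B}\hspace{0.2cm} There are $\gamma\in[1/C,C]$ and $d_j=d_0+cs_j\in[-C,C]$ such that for all $j$ and all $x\ge C$,
\[
\bigl|e^{-d_j}x^{1/\gamma}\bigl(1-F_{s_j}(x)\bigr)-1\bigr|\le Cx^{-\beta/\gamma}.
\]

Condition A is the second order condition of \citet{EHZ16} for the ratio of the tails, with a power rate. Condition B defines a class of the type considered by \citet{HW84}. The second order conditions of \citet{HKN15} for $\gamma>0$, with parameter $\widetilde\rho<0$, imply Condition B for every $\beta<|\widetilde\rho|$ and some $C$.

For the dependence, fix a non-increasing function $r:[0,\infty)\to(0,1]$ with $r(h)\to0$ as $h\to\infty$.

\medskip
{\sc Condition D}\hspace{0.2cm} For all $j$ and $i\ne i'$ there is a standard bivariate normal pair $(N,N')$, with correlation at most $r(|i-i'|)$ in absolute value, such that
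\[
\bigl|E f(Z_i(s_j))f(Z_{i'}(s_j))-Ef(N)f(N')\bigr|\le\frac{C}{|i-i'|}\,Ef^2(N)
\]
for every real $f$ with $Ef^2(N)<\infty$.

\begin{rem}
Condition D holds, with left hand side zero, for every Gaussian sequence whose correlations at lag $h$ are bounded in absolute value by $r(h)$. It also holds for $Z_i=\sqrt{1-\tau^2}\,Z_i'+\tau Z_i''$, $0\le\tau\le1$, where $Z''$ is such a sequence and $Z'$ is an independent sequence with standard normal marginals and maximal correlation at most $C/h$ at lag $h$. To see this, condition on $Z''$. Nothing is assumed about the dependence between different periods.
\end{rem}

The main result is the following.

\begin{thm}\label{ThmMain}
Let $a\le2\beta(1-b)$ and $\eps>0$.
\begin{enumerate}
\item Assume Conditions A and D, and $r(h)\log h\to0$. Then
\[
P\bigl\{|\hat c^{A}-c|>n^{-a/2+\eps}\bigr\}\to0,\qquad n\to\infty.
\]
\item Assume Conditions B and D. Then
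\[
P\Bigl\{|\hat c^{B}-c|+\max_j\bigl(|\hat\gamma_j-\gamma|+|\hat d_j-d_j|\bigr)>n^{-a/2+\eps}\Bigr\}\to0,\qquad n\to\infty.
\]
\end{enumerate}
In both parts the convergence is uniform over all models that satisfy the conditions with given $\beta$, $C$ and $r$.
\end{thm}

\begin{rem}
By taking $b$ close to $a$ we can bring $a/2$ arbitrarily close to $\beta/(2\beta+1)$. The condition $r(h)\log h\to0$ is that of \citet{Be64}. It holds for fractional Gaussian noise with any $H<1$. Part 2 also covers Gaussian sequences whose maxima no longer have the Gumbel limit \citep{MY75}. In part 2 the quantile $F_{s_j}^{\leftarrow}(1-1/t)$ equals $(e^{d_j}t)^\gamma(1+O(t^{-\beta}))$. Hence $(e^{\hat d_j}t)^{\hat\gamma_j}$ estimates it with relative error $O_P(n^{-a/2+\eps})$ for $n\le t\le n^K$, with $K$ fixed.
\end{rem}

The thresholds can be chosen from the data.

\begin{cor}\label{CorTest}
Let $\eps>0$. In either setting of Theorem \ref{ThmMain} there is an estimator $\hat c$, not depending on $\beta$ or $r$, such that for every $\beta>0$ and every $r$ allowed in that setting, uniformly as above,
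\[
P\bigl\{|\hat c-c|>n^{-\beta/(2\beta+1)+\eps}\bigr\}\to0 .
\]
\end{cor}

For a given $\beta$ this yields a test of $H_0:c=0$ against $H_1:c\neq0$: reject if $|\hat c|>n^{-\beta/(2\beta+1)+\eps}$. Its size tends to zero. Its power tends to one, uniformly over $|c|>2n^{-\beta/(2\beta+1)+\eps}$.

The next theorem shows that the exponent is optimal and that the assumption on the dependence cannot simply be dropped. Infima are over all estimators. In parts 1 and 2 the supremum is over marginal distributions that satisfy both Conditions A and B.

\begin{thm}\label{ThmLower}
\begin{enumerate}
\item For independent observations there is $\eta>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat c}\ \sup\ P\bigl\{|\hat c-c|\ge\eta\, n^{-\beta/(2\beta+1)}\bigr\}\ge\tfrac14 .
\]
\item For every positive sequence $\zeta_n\to0$ there is an ergodic stationary standard Gaussian sequence such that, if the $(Z_i(s_j))_i$ are independent copies of it,
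\[
\limsup_{n\to\infty}\ \inf_{\hat c}\ \sup\ P\bigl\{|\hat c-c|\ge\zeta_n\bigr\}\ge\tfrac12 .
\]
\item Let $r$ be continuous and convex with $r(0)=1$. Let the $(Z_i(s_j))_i$ be independent stationary standard Gaussian sequences with correlation function $r$. In place of \eqref{Latent} consider either of the models
\begin{equation}\label{TwoModels}
X_i(s_j)=cs_j+Z_i(s_j),\qquad\quad X_i(s_j)=e^{cs_j+Z_i(s_j)}\,Y_{ij},
\end{equation}
where the $Y_{ij}$ are i.i.d.\ standard Pareto and independent of the $Z_i(s_j)$. There is $\eta>0$ such that for all $n$
\[
\inf_{\hat c}\ \sup_{|c|\le1}\ P\bigl\{|\hat c-c|\ge\eta\sqrt{r(n)}\bigr\}\ge\tfrac14 .
\]
The second model satisfies Conditions A and B for every $\beta$, with a suitable $C$.
\end{enumerate}
\end{thm}

\section{Discussion}\label{SecDisc}

Consider the Gaussian sequences of part 3 of Theorem \ref{ThmLower}. By \eqref{Polya} below, every order statistic of $Z_1(s_j),\dots,Z_n(s_j)$ contains an independent normal summand with variance $r(n)$. For the same reason $G_j(u)/\Psi(u)$ has standard deviation at least $u\sqrt{r(n)}$. The estimators of \citet{HKN15} and \citet{EHZ16} are built from order statistics and exceedance counts, and no choice of threshold removes this noise from either ingredient.

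For example, let $\beta=1$ and $r(h)=(1+h)^{-0.2}$, which corresponds to $H=0.9$. The noise just described is at least of order $n^{-0.1}$, and so is the error of any estimator of a trend in the mean in \eqref{TwoModels}. The tail trend in model \eqref{Latent} can be estimated with error $n^{-1/3+\eps}$. For Pareto type tails this remains true if $r(h)$ decays like $1/\log\log h$.

These results identify the attainable exponent. The estimators were chosen for the sake of the proofs, and we make no claim about their computation or their behaviour in samples of realistic size. We do not obtain a limit distribution or the exact factor that should replace $n^{\eps}$. We also do not know whether Berman's condition can be removed from part 1 of Theorem \ref{ThmMain}.

\section{Proofs}\label{SecProofs}

Write $L:=\log n=R^2$ and $\ds P(z):=zP(z)-P'(z)$. Then
\begin{equation}\label{Stein}
(\varphi P)'=-\varphi\,\ds P,\qquad A_P'=-\varphi\,(1+\ds P).
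\end{equation}
The main work is deterministic. We must show that two fits of the same data have nearly the same trend. All functions and numbers below may depend on $n$, and $n$ may run through a subsequence. Segments $J$ are fixed and have positive length. The letter $\eta$ denotes a positive constant that may change from line to line.

\subsubsection*{Moderate and negligible functions}

Let $\Omega\subset\C$ be open. We call $f=f_n$ \emph{moderate on $\Omega$} if, for every compact $\K\subset\Omega$ and all large $n$, it is holomorphic near the dilated set $R\K$ and $\sup_{R\K}|f|\le n^{o(1)}$. We call it \emph{negligible on $\Omega$} if in addition $\sup_{R\K}|f|\le n^{-\eta}$ eventually, with $\eta=\eta(\K)$. Numbers are regarded as constant functions.

Sums, products and derivatives of moderate functions are moderate. A moderate function times a negligible one is negligible. Both properties are preserved under composition with a holomorphic map $z\mapsto z+o(R)$.

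We work in the sectors
\[
\Omega_+:=\{z\ne0:|\arg z|<3\pi/4\},\qquad\Omega_-:=-\Omega_+,\qquad W:=\{z\neq 0:\pi/4<\arg z<3\pi/4\}.
\]
Note that $\Omega_+\cap\Omega_-=W\cup(-W)$. On this set $\operatorname{Re}z^2<0$, so $1/\varphi$ is negligible there.

\begin{lem}\label{LemProp}
\begin{enumerate}
\item[(a)] Let $f$ be moderate on a connected $\Omega$, and let $|f|\le n^{-\eta}$ on $RJ$ for a segment $J\subset\Omega$. Then $f$ is negligible on $\Omega$. The same conclusion holds if instead $|f\circ V|\le n^{-\eta}$ on $R\Delta$, where $\Delta\subset\Omega$ is a closed disc and $V(z)=z+o(R)$ is holomorphic on $R\Delta$.
\item[(b)] Let $f$ be moderate on $\C$, and let $|f|\le\sigma$ on $RJ$, where $\sigma=\sigma_n\ge1/n$. Then $f/\sigma$ is moderate on $\C$.
\item[(c)] Let $f$ be negligible on $\Omega_+$ or on $\Omega_-$, and put $\Delta_\rho:=\{w:|w-\ii\rho|\le\rho/10\}$. There is $C_0>0$ such that, for every sufficiently small $\rho>0$, eventually $|f|\le n^{-C_0\rho}$ on $R\Delta_\rho$.
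\end{enumerate}
\end{lem}

\begin{proof}
We use the two-constants theorem \citep[Section 4.3]{Ra95}: a bounded holomorphic function that is at most $m_1$ in modulus on a part of the boundary, and at most $m_2$ on the rest, is at most $m_1^\omega m_2^{1-\omega}$ at a point where the first part has harmonic measure $\omega$.

(a) Apply this to $f(Rw)$ on $\Omega'\setminus J$, where $\Omega'$ is a relatively compact subdomain of $\Omega$ containing $J\cup\K$. The harmonic measure of $J$ is bounded away from zero on $\K\setminus J$. For the second statement, Rouch\'e's theorem shows that $V(R\Delta)$ contains the disc concentric with $R\Delta$ of half the radius.

(b) Apply it to $f(Rw)/\sigma$ on $\{|w|<K\}\setminus J$. The bounds are $1$ on $J$ and $n^{1+o(1)}$ on the circle. As $K\to\infty$ the harmonic measure of the circle tends to zero, uniformly on bounded sets.

(c) By symmetry we need only consider $\Omega_+$. The map $\chi(w):=(w-e^{\ii\pi/4})/(w+e^{\ii\pi/4})$ sends the half-plane $\{-\pi/4<\arg w<3\pi/4\}\subset\Omega_+$ onto the unit disc. We have $|f(Rw)|\le n^{-\eta}$ for $|\chi(w)|\le1/e$, and $|f(Rw)|\le n^{o(1)}$ for $|\chi(w)|\le t$, for each $t<1$. Apply Hadamard's three circles theorem and let $t\uparrow1$. This gives
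\[
|f(Rw)|\le n^{\eta\log|\chi(w)|+o(1)},
\]
locally uniformly in $1/e\le|\chi(w)|<1$. For small $\rho$ and $w\in\Delta_\rho$,
\[
1-|\chi(w)|^2=\frac{4\operatorname{Re}(e^{-\ii\pi/4}w)}{|w+e^{\ii\pi/4}|^2}\ge2\rho .
\]
Hence $\log|\chi(w)|\le-\rho$, and $C_0=\eta/2$ will do.
\end{proof}

Define the entire functions
\[
\Psi_+:=\Psi,\qquad\Psi_-:=\Psi-1,\qquad M_\pm:=\Psi_\pm/\varphi,\qquad M:=M_+ .
\]
Then $M_-(z)=-M_+(-z)$ and $M_+-M_-=1/\varphi$. It is classical that $zM_+(z)\to1$ as $z\to\infty$, uniformly in closed subsectors of $\Omega_+$ \citep[Section 7.12(i)]{NIST}. The same follows for $M_-$ in $\Omega_-$. So $M_\pm$ and $1/M_\pm$ are moderate on $\Omega_\pm$, and on $R\K$ with $\K\subset\Omega_\pm$ compact we have $M_\pm=O(1/R)$ and $M_\pm'=O(1/L)$.

For complex $t=o(L)$ and $z\in R\K$, let $S_t^\pm(z)$ be the solution at time $t$ of
\[
\frac{dw}{dt}=-M_\pm(w),\qquad w(0)=z.
\]
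By the bounds just given it exists and is holomorphic in $(t,z)$, and
\begin{equation}\label{Flow}
S_t^\pm(z)=z+O(|t|/R),\qquad\Psi_\pm\bigl(S^\pm_t(z)\bigr)=e^t\,\Psi_\pm(z).
\end{equation}
Thus $S_t^+$ extends $S_t$. Relation \eqref{Flow} also gives $\varphi(S^-_t(z))=e^t\varphi(z)(1+o(1))$. Since $M_+-M_-=1/\varphi$, Gronwall's inequality along $[0,t]$ yields, for large $n$,
\begin{equation}\label{Jump}
|S_t^+(z)-S_t^-(z)|\le\frac{3|t|e^{|t|}}{|\varphi(z)|},\qquad z\in R\K,\quad\K\subset W\cup(-W)\text{ compact}.
\end{equation}

\begin{lem}\label{LemBasic}
Let $B$ be moderate on $\C$.
\begin{enumerate}
\item[(a)] For a segment $J\subset(0,\infty)$, the bound $\sup_{RJ}|M+B|\le n^{-\eta}$ can hold for only finitely many $n$.
\item[(b)] If $\alpha$ is a bounded sequence of numbers and $\alpha+\ds B$ is negligible on $\C$, then $\alpha$ and $B$ are negligible on $\C$.
\end{enumerate}
\end{lem}

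\begin{proof}
(a) Suppose the bound holds along a subsequence. By Lemma \ref{LemProp}(a), $M_++B$ is negligible on $\Omega_+$. Then $M_-+B$ is negligible on $W$, and hence on $\Omega_-$. Integrate the first function over the right half of the circle $|z|=R$ and the second over the left half. The sum tends to zero. But $B$ contributes $0$ and the functions $M_\pm$ contribute $2\pi\ii+o(1)$.

(b) Integrate $\varphi\,(\alpha+\ds B)$ over $[-R,R]$. By \eqref{Stein} and $\varphi(\pm R)\le n^{-1/2}$, the number $\alpha$ is negligible. Hence so is $\ds B$. For $R\le u\le2R$,
\[
B(u)=\frac1{\varphi(u)}\Bigl\{\varphi(3R)B(3R)+\int_u^{3R}\varphi\,\ds B\Bigr\}=O(n^{-\eta}).
\]
Now use Lemma \ref{LemProp}(a).
\end{proof}

\subsubsection*{Two rigidity results}

The first result says that moderate perturbations cannot imitate a change of relative risk. We continue an approximate identity from the positive axis into both sectors. The two continuations differ by an exponentially small term, the Stokes jump. Near the origin, Lemma \ref{LemProp}(c) makes the identities accurate enough to reveal that term.

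\begin{prop}\label{PropOne}
Let $\alpha$ and $\ell$ be bounded real sequences, $B_0$ and $B_1$ moderate on $\C$, $J\subset(0,\infty)$ a segment and $\delta=\delta_n\ge1/n$. If
\[
\Bigl|\alpha+\frac{B_1}{M}\bigl(S_\ell(u)\bigr)-\frac{B_0}{M}(u)\Bigr|\le\delta,\qquad u\in RJ,
\]
then $|\alpha|\le\delta\,n^{o(1)}$.
\end{prop}

\begin{proof}
Suppose that $|\alpha|\ge\delta n^\eta$ along a subsequence. With $\|\cdot\|$ the supremum norm on $RJ$, put
\[
\sigma:=|\alpha|+\|B_1-B_0\|+\|\ell B_1\|,\qquad\alpha_*:=\frac\alpha\sigma,\qquad B_*:=\frac{B_1-B_0}\sigma,\qquad B:=\frac{\ell B_1}\sigma .
\]
Then
\begin{equation}\label{Norm}
|\alpha_*|+\|B_*\|+\|B\|=1,
\end{equation}
and $B_*$ and $B$ are moderate on $\C$ by Lemma \ref{LemProp}(b). Write $w_\pm:=S^\pm_\ell(z)$ and
\[
f_\pm(z):=\alpha_*+\frac{B_*}{M_\pm}(z)+\frac1\ell\Bigl\{\frac B{M_\pm}(w_\pm)-\frac B{M_\pm}(z)\Bigr\}.
\]
If $\ell=0$ then $B=0$, and all terms involving $B$ are read as zero. Since $w_\pm-z=O(|\ell|/R)$, the function $f_\pm$ is moderate on $\Omega_\pm$. By hypothesis $\|f_+\|\le\delta/\sigma\le n^{-\eta}$. Hence $f_+$ is negligible on $\Omega_+$.

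We now compare $f_+$ and $f_-$ on $W$. By \eqref{Flow} and $\Psi_+-\Psi_-=1$,
\[
\Psi_+f_+-\Psi_-f_-=\alpha_*+\frac{e^{-\ell}}\ell\bigl\{(\varphi B)(w_+)-(\varphi B)(w_-)\bigr\}=\alpha_*-\frac{e^{-\ell}}\ell\int_{w_-}^{w_+}\varphi\,\ds B .
\]
Again by \eqref{Flow},
\[
-\int_{w_-}^{w_+}\varphi=\Psi(w_+)-\Psi(w_-)=e^\ell\Psi(z)-\bigl\{1+e^\ell(\Psi(z)-1)\bigr\}=e^\ell-1 .
\]
By \eqref{Jump} the segment of integration has length $O(|\ell|/|\varphi(z)|)$, and $\varphi=O(|\varphi(z)|)$ on it. So replacing $\ds B$ by its value at $w_+$ changes the integral by at most $\ell^2n^{o(1)}/|\varphi(z)|$. Put $\lambda:=(1-e^{-\ell})/\ell$, with $\lambda:=1$ for $\ell=0$. We obtain
\begin{equation}\label{Stokes}
\Psi_+f_+-\Psi_-f_-=\alpha_*+\lambda\,(\ds B)(w_+)+\text{a negligible function on }W.
\end{equation}
The right hand side is moderate on $W$. Dividing by $\Psi_-=\varphi M_-$, we see that $f_-$ is negligible on $W$. Hence it is negligible on $\Omega_-$.

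Apply Lemma \ref{LemProp}(c) to $f_+$ and $f_-$, with a common $C_0$, and fix a small $\rho<C_0$. On $R\Delta_\rho$ we have $|\Psi_\pm|\le|\varphi|\le n^{\rho^2}$ for large $n$. So there the left hand side of \eqref{Stokes} is at most $2n^{-\rho(C_0-\rho)}$ in modulus. Since $\Delta_\rho\subset W$, the second statement of Lemma \ref{LemProp}(a) shows that $\alpha_*+\lambda\,\ds B$ is negligible on $\C$.

The sequence $\lambda$ is bounded away from zero and infinity. By Lemma \ref{LemBasic}(b), $\alpha_*$ and $B$ are negligible. The definition of $f_+$ then shows that $B_*$ is negligible on $\Omega_+$. This contradicts \eqref{Norm}.
\end{proof}

The second result allows a change of the tail index as well.

\begin{prop}\label{PropTwo}
Let $\ell$ be a bounded real sequence, $\nu$ a real sequence tending to zero and $t(u):=\ell+\nu\log\Psi(u)$. Let $P$ and $\tilde P$ be moderate on $\C$, $J\subset(0,\infty)$ a segment and $\delta\ge1/n$. If
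\[
\bigl|A_P\bigl(S_{t(u)}(u)\bigr)-A_{\tilde P}(u)\bigr|\le\delta\,\Psi(u),\qquad u\in RJ,
\]
then $|\ell|+|\nu|\le\delta\,n^{o(1)}$.
\end{prop}

\begin{proof}
Suppose that $\sigma:=|\ell|+|\nu|\ge\delta n^\eta$ along a subsequence. Put $g:=1+\ds P$. By \eqref{Stein} and \eqref{Flow},
\[
\frac{d}{d\tau}A_P(S_\tau(u))=e^\tau\,\Psi(u)\,g(S_\tau(u)).
\]
So the hypothesis reads
\begin{equation}\label{IntForm}
\Bigl|\int_0^{t(u)}e^\tau g(S_\tau(u))\,d\tau-\frac{\tilde P-P}M(u)\Bigr|\le\delta,\qquad u\in RJ.
\end{equation}
Here $t(u)$ is both $o(L)$ and $O(\sigma L)$, so the integral is at most $\sigma n^{o(1)}$ in modulus. By Lemma \ref{LemProp}(b), $B_*:=(\tilde P-P)/\sigma$ is moderate on $\C$.

We continue \eqref{IntForm} to $\Omega_-$ in two ways, above and below the origin. Write
\[
\log\Psi_\pm(z)=-z^2/2-\log\sqrt{2\pi}-\log z+\log\bigl(zM_\pm(z)\bigr),
\]
where the last logarithm is the one close to zero. Let $t_0:=\ell+\nu\log\Psi_+$ on $\Omega_+$, with $|\arg z|<3\pi/4$. Let $t_1$ and $t_2$ be $\ell+\nu\log\Psi_-$ on $\Omega_-$, with $\arg z$ in $(\pi/4,7\pi/4)$ and in $(-7\pi/4,-\pi/4)$ respectively. Then $t_2=t_1+2\pi\ii\nu$. Moreover $(t_0-t_1)/\sigma$ is negligible on $W$ and $(t_0-t_2)/\sigma$ is negligible on $-W$. Define
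\[
f_k(z):=\frac1\sigma\int_0^{t_k(z)}e^\tau g\bigl(S^\pm_\tau(z)\bigr)\,d\tau-\frac{B_*}{M_\pm}(z),
\]
with the sign $+$ for $k=0$ and the sign $-$ for $k=1,2$. Each $f_k$ is moderate on its sector. By \eqref{IntForm}, $f_0$ is negligible on $\Omega_+$. By \eqref{Jump}, $f_0-f_1$ is negligible on $W$ and $f_0-f_2$ is negligible on $-W$. Hence $f_1$ and $f_2$ are both negligible on $\Omega_-$.

Put $g_*:=\nu g/\sigma$, which is moderate on $\C$. The flow property of $S^-$ gives
\[
f_2(z)-f_1(z)=2\pi\ii\,e^{t_1(z)}\,\bar g\bigl(S^-_{t_1(z)}(z)\bigr),\qquad\bar g(w):=\int_0^1e^{2\pi\ii\nu y}\,g_*\bigl(S^-_{2\pi\ii\nu y}(w)\bigr)\,dy .
\]
Since $e^{-t_1}$ is moderate, Lemma \ref{LemProp}(a) shows that $\bar g$ is negligible on $\Omega_-$.

Let $\mu(x)$ be the maximum of $|g_*|$ on the disc $|w+2R|\le x$. For $x\le R$ and $w$ in this disc we have $S^-_{2\pi\ii\nu y}(w)=w+o(1/R)$, because $\nu\to0$. Cauchy's estimate then gives $|\bar g(w)-g_*(w)|\le o(1)\,\mu(x+1/R)$. So for large $n$
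\[
\mu(x)\le n^{-\eta}+e^{-1}\mu(x+1/R),\qquad x\le R.
\]
Iterating $[L/2]$ times from $x=R/2$, we get $\mu(R/2)\le2n^{-\eta}+n^{-1/2+o(1)}$. Thus
\[
g_*=\nu/\sigma+\ds(\nu P/\sigma)
\]
is negligible on $\C$. By Lemma \ref{LemBasic}(b), $\nu/\sigma$ is negligible.

Replacing $t(u)$ by $\ell$ changes the integral in \eqref{IntForm} by at most $|\nu|n^{o(1)}$. Therefore
\[
\Bigl|e^\ell-1+\frac{e^\ell P}M\bigl(S_\ell(u)\bigr)-\frac{\tilde P}M(u)\Bigr|\le\delta+|\nu|n^{o(1)},\qquad u\in RJ.
\]
Proposition \ref{PropOne} gives $|\ell|\le(\delta+|\nu|)n^{o(1)}$. So $\ell/\sigma$ is negligible too. This contradicts $|\ell|+|\nu|=\sigma$.
\end{proof}

\subsubsection*{Proof of the rates of convergence}

Take an arbitrary sequence of models satisfying the conditions. The conclusions of Lemma \ref{LemAux} hold for all $G_j$, with polynomials $P_j$, on an event whose probability tends to one uniformly. For each $n$ pick an arbitrary outcome in this event. It suffices to show that the estimation errors along these outcomes are at most $n^{-a/2+o(1)}$.

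In this proof $\delta$ stands for a sequence of the form $n^{-a/2+o(1)}$, which may change from line to line. Fix a segment $J$ in the interior of $[\sqrt{2(1-b)},\sqrt{2(1-a)}]$, so that $RJ\subset I_n$ eventually. By Lemma \ref{LemAux} and $a\le2\beta(1-b)$,
\begin{equation}\label{Range}
G_j(u)=A_{P_j}(u)+O(\delta\Psi(u))\quad\text{and}\quad\Psi(u)^\beta=O(\delta)
\end{equation}
uniformly on any range $n^{a-1-o(1)}\le\Psi(u)\le n^{b-1+o(1)}$.

\medskip
\noindent\emph{Part 1 of Theorem \ref{ThmMain}.} Fix $j\ge1$ and put $\theta:=cs_j$. For $k\in\{0,j\}$ and every $K$ we have $P_k=o(1/R)$ on $|z|\le KR$. By Cauchy's estimate $\ds P_k=o(1)$ there. So on the range in \eqref{Range},
\begin{equation}\label{Slope}
A_{P_k}=\Psi\,(1+o(1)),\qquad\frac{d\log A_{P_k}}{d\log\Psi}=1+o(1).
\end{equation}

Let $n^{a-1}/2\le\Psi(u)\le2n^{b-1}$, $t:=A_{P_0}(u)$ and $x:=X_{n-[nt],n}(0)$. Let $v$ be the corresponding order statistic of the $Z_i(0)$, so that $1-F_0(x)=\Psi(v)$. By \eqref{Range} and \eqref{Slope}, for a suitable $\delta$,
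\[
G_0(S_{-\delta}(u))<t<G_0(S_{\delta}(u)).
\]
Hence $\Psi(v)=\Psi(u)(1+O(\delta))$. Next, $T_j(t)=G_j(v')$, where $\Psi(v')=1-F_{s_j}(x)$. By Condition A, $\Psi(v')=e^\theta\Psi(u)(1+O(\delta))$. Using \eqref{Range} and \eqref{Slope} again, we find
\begin{equation}\label{ROC}
T_j\bigl(A_{P_0}(u)\bigr)=A_{P_j}\bigl(S_\theta(u)\bigr)+O(\delta\Psi(u)).
\end{equation}
This remains true if $\theta$ is replaced by a rational number in $[-C,C]$ within distance $1/n$. Such a number is therefore $\eps$-admissible for some $\eps\to0$. By the selection rule, so is $\hat\theta:=\hat\theta_j$. Let $\tilde P_0,\tilde P_j$ be its polynomials. They too are $o(1/R)$ on $|z|\le KR$, for every $K$.

We now construct the change of variable between the two fits, that is, maps $V_k(z)=z+v_k(z)$ with
\begin{equation}\label{Change}
A_{P_k}\circ V_k=A_{\tilde P_k},\qquad k\in\{0,j\}.
\end{equation}
By \eqref{Stein} this equation is equivalent to
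\[
\int_0^{v_k}e^{-zy-y^2/2}\bigl(1+\ds P_k(z+y)\bigr)\,dy=P_k(z)-\tilde P_k(z).
\]
For $|z|\le KR$, $|y|\le1/(10KR)$ and large $n$, the integrand is within $1/2$ of $1$. The contraction principle gives a unique solution in the disc $|v_k|\le1/(10KR)$. It is holomorphic in $z$, it is real for real $z$, and $|v_k|\le2|P_k-\tilde P_k|=o(1/R)$. It follows that
\[
\Psi\circ V_k=\Psi+\varphi B_k,\qquad\text{where}\quad B_k(z):=-\int_0^{v_k(z)}e^{-zy-y^2/2}\,dy
\]
is moderate on $\C$.

For $u\in I_n$ we may apply \eqref{ROC} at the point $V_0(u)$. Together with \eqref{AdmA} and \eqref{Change} this gives
\[
A_{P_j}\bigl(V_j(S_{\hat\theta}(u))\bigr)=A_{P_j}\bigl(S_\theta(V_0(u))\bigr)+O(\delta\Psi(u)).
\]
By \eqref{Slope}, $\Psi(V_j(S_{\hat\theta}(u)))=e^\theta\Psi(V_0(u))+O(\delta\Psi(u))$. Dividing by $\Psi(u)$, we get
\[
e^{\hat\theta}-e^\theta+\frac{e^{\hat\theta}B_j}M\bigl(S_{\hat\theta}(u)\bigr)-\frac{e^\theta B_0}M(u)=O(\delta),\qquad u\in RJ.
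\]
Proposition \ref{PropOne} yields $|\hat\theta_j-cs_j|\le n^{-a/2+o(1)}$. This proves part 1.\qed

\medskip
\noindent\emph{Part 2 of Theorem \ref{ThmMain}.} Fix $j$ and drop it from the notation. For a pair $(\tilde\gamma,\tilde d)$ in the parameter set put
\[
\kappa:=\tilde\gamma/\gamma\in[C^{-2},C^2],\qquad\nu:=\kappa-1,\qquad\ell:=d-\kappa\tilde d .
\]
For $u\in I_n$ let $x:=(e^{\tilde d}/\Psi(u))^{\tilde\gamma}$, and define $w=w(u)$ by $\Psi(w)=1-F(x)$. Then $1-\widehat F(x)=G(w)$. By Condition B,
\begin{equation}\label{Level}
\Psi(w)=e^\ell\,\Psi(u)^\kappa\bigl(1+O(\Psi(u)^{\kappa\beta})\bigr).
\end{equation}
The polynomial $P$ is moderate on $\C$. If $\nu\to0$, then \eqref{Stein}, \eqref{Range} and \eqref{Level} give, with $t(u)=\ell+\nu\log\Psi(u)$,
\begin{equation}\label{Fit}
1-\widehat F(x)=A_P\bigl(S_{t(u)}(u)\bigr)+O(\delta\Psi(u)),\qquad u\in I_n.
\end{equation}
For a rational pair within $1/n$ of $(\gamma,d)$ we have $t(u)=O(L/n)$. By \eqref{Fit} such a pair is $\eps$-admissible for some $\eps\to0$, with $\tilde P=P$. Hence the same is true of $(\hat\gamma,\hat d)$, with some polynomial $\tilde P$ that is moderate on $\C$. From now on $(\tilde\gamma,\tilde d)=(\hat\gamma,\hat d)$, so that
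\begin{equation}\label{FitTwo}
G(w)=A_{\tilde P}(u)+O(\delta\Psi(u)),\qquad u\in I_n.
\end{equation}

We claim that $\kappa\to1$. Suppose first that $\kappa\to\kappa_0>1$ along a subsequence. By Lemma \ref{LemAux}, the monotonicity of $G$ and \eqref{Level},
\[
G(w)\le n^{o(1)}\bigl(\Psi(w)+1/n\bigr)\le n^{-\eta}\,\Psi(u).
\]
Then \eqref{FitTwo} gives $|M+\tilde P|\le n^{-\eta}$ on $RJ$, contrary to Lemma \ref{LemBasic}(a).

Suppose next that $\kappa\to\kappa_0<1$ along a subsequence. By \eqref{FitTwo} and \eqref{Level},
\[
G(w)\le n^{o(1)}\Psi(u)\le n^{-\eta}\,\Psi(w).
\]
Lemma \ref{LemAux} then gives $|M(w)+P(w)|\le n^{-\eta}$. The function $w$ is continuous, and by \eqref{Level} the set $w(I_n)$ eventually contains $R\sqrt{\kappa_0}\,J$. This again contradicts Lemma \ref{LemBasic}(a), and the claim follows.

So \eqref{Fit} applies to $(\hat\gamma,\hat d)$. Together with \eqref{FitTwo} it gives the hypothesis of Proposition \ref{PropTwo}. Hence $|\ell|+|\nu|\le n^{-a/2+o(1)}$. Finally $\hat\gamma-\gamma=\gamma\nu$ and $\hat d-d=-\ell-\nu\hat d$. This proves part 2.\qed

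\begin{proof}[Proof of Corollary \ref{CorTest}]
We use the method of \citet{Le90}. Fix an integer $N>\max(2,2/\eps)$. For $l=1,\dots,N-2$ compute the estimator with $a=l/N$ and $b=(l+1)/N$. Let $\mathcal I_l$ be the closed interval around it of radius $n^{-(l-1)/(2N)}$. Let $\hat c$ be the midpoint of $\mathcal I_1\cap\dots\cap\mathcal I_l$, for the largest $l$ for which this set is not empty.

The condition $a\le2\beta(1-b)$ holds for $l\le l_*:=[2\beta(N-1)/(2\beta+1)]$. We have $l_*\le N-2$ and $l_*/(2N)\ge\beta/(2\beta+1)-1/N$. Suppose $l_*\ge1$. By Theorem \ref{ThmMain}, with probability tending to one, $c\in\mathcal I_l$ for all $l\le l_*$. On that event $\hat c\in\mathcal I_{l_*}$, so
\[
|\hat c-c|\le2n^{-\beta/(2\beta+1)+3/(2N)}.
\]
If $l_*=0$ this bound tends to infinity, whereas $\hat c-c$ is bounded.
\end{proof}

\appendix

\section{Proofs concerning the lower bounds}\label{AppLower}

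For parts 1 and 2 of Theorem \ref{ThmLower} we compare two sets of marginal distributions. In the first, $1-F_s(x)=1/x$ for $x\ge1$ and all $s$, so that $c=0$. In the second, for a small $p>0$,
\[
1-F_s(x)=x^{-1}\exp\bigl\{cs\min\bigl(1,\log^+(px)\bigr)\bigr\},\quad x\ge1,\qquad c:=2\eta p^\beta .
\]
The relative risk in the second set equals $e^{cs}$ for $x\ge e/p$. For smaller $x$ it differs from $e^{cs}$ by $O(\eta p^\beta)=O(\eta x^{-\beta})$. So for a small fixed $\eta$ both sets satisfy Conditions A and B, with $\gamma=1$ and $d_0=0$.

\medskip
\noindent\underline{Proof} of part 1. The ratio of the two densities is $1$ for $x<1/p$ and $1+O(c)$ for $x>1/p$. The Kullback--Leibler divergence between the two samples is therefore $O(npc^2)$. For $p=n^{-1/(2\beta+1)}$ this is $O(\eta^2)$. By Pinsker's inequality the total variation distance is at most $1/2$ for small $\eta$. Every estimator then errs by at least $c/2$ with probability at least $1/4$ under one of the two models.\qed

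\medskip
\noindent\underline{Proof} of part 2. Choose $p=p_n$ so that $c=2\zeta_n$, and put $u_n:=\Psi^{-1}(p_n)\to\infty$. Construct both samples from the same $Z_i(s_j)$. They coincide if no $Z_i(s_j)$ exceeds $u_n$. So it suffices to find an ergodic Gaussian sequence with $P\{\max_{h\le n}Z_h>u_n\}\to0$ along a subsequence.

Choose $1=n_0<n_1<\cdots$ with $u_{n_l}\ge4^l$ for $l\ge1$, and put $\omega_l:=4^{-l}n_{l-1}^{-2}$. Take as spectral measure the law of $\sum_{l\ge1}\pm\omega_l$, with independent fair signs. The first $l$ signs split it into $2^l$ disjoint pieces of mass $2^{-l}$, and the $k$-th piece lies within $n_l^{-2}$ of a point $\lambda_k$. In particular there are no atoms, so the Gaussian sequence is ergodic \citep{Ma49}. The spectral representation gives
\[
Z_h=\sum_{k\le2^l}e^{\ii h\lambda_k}\xi_k+Z'_h,\qquad E|\xi_k|^2=2^{-l},\qquad E|Z_h'|^2\le h^2n_l^{-4}.
\]
Hence $E\max_{h\le n_l}|Z_h|\le2^{l/2}+1=o(u_{n_l})$.\qed

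\medskip
\noindent\underline{Proof} of part 3. By P\'olya's criterion the function $h\mapsto\max(r(|h|)-r(n),0)$ is positive definite. So, in distribution,
\begin{equation}\label{Polya}
Z_i(s_j)=\sqrt{r(n)}\,\xi_j+Z_i'(s_j),\qquad i\le n,
\end{equation}
where the $\xi_j$ are i.i.d.\ standard normal and independent of the $Z_i'(s_j)$. In both models \eqref{TwoModels}, passing from $c=0$ to $c=2\eta\sqrt{r(n)}$ amounts to shifting $\xi_j$ by $2\eta s_j$. The Kullback--Leibler divergence is at most $2\eta^2\sum_js_j^2$, and we conclude as in part 1. Finally, in the second model, with $N$ standard normal,
\[
1-F_s(x)=E\min\bigl(1,e^{cs+N}/x\bigr)=e^{cs+1/2}x^{-1}+O(x^{-1-\beta})
\]
for every $\beta>0$.\qed

\section{Sketch of related approaches}\label{AppAlt}

\textbf{1.} \underline{Weak dependence.} \citet{EHZ16} replace $e^{cs}$ by a general function, the scedasis. \citet{MBDK20} study parametric trends, and \citet{EFHNZ22} allow dependence between stations. These papers assume independence over time. \citet{BJ24} allow $\beta$-mixing sequences, and \citet{LP26} treat time-varying tails with summable extremal dependence. In that setting serial dependence changes the asymptotic variance of the usual estimators but not their rate.

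\medskip
\noindent\textbf{2.} \underline{Limit theorems under long memory.} \citet{SOS25} treat linear processes. For Gaussian innovations and thresholds $u$ that do not grow too fast, they find that the exceedance count has a relative error of order $u\,n^{H-1}$. \citet{KS11} show that in long memory stochastic volatility models Hill's estimator keeps the rate that it has for independent data. They ask whether similar phenomena occur for heavy tailed subordinated Gaussian sequences. For increasing subordination, part 2 of Theorem \ref{ThmMain} shows that the exponent for independent data can be approached, although by a different estimator. In their model the memory multiplies the tail by a random constant. That constant cancels in Hill's estimator, but it is confounded with a trend, as part 3 of Theorem \ref{ThmLower} shows.

\medskip
\noindent\textbf{3.} \underline{Fitting the Hermite terms.} The Hermite expansion of the empirical process is the basis of the reduction principle of \citet{DT89}, of which Lemma \ref{LemAux} is a variant with growing degree. In multiple testing \citet{Ef07} estimates the leading term from the data, \citet{Sc10} uses the full expansion, and \citet{SS18} fit a truncation of it. There the normal scale is known. Here it is unknown and only the far tail is used. Propositions \ref{PropOne} and \ref{PropTwo} show that the trend can nevertheless be recovered, with a loss of only $n^{o(1)}$. Their proofs borrow two ideas from the theory of divergent series \citep[see][]{LR16}. One is the comparison of functions on overlapping sectors through their Stokes jump. The other is Watson's principle that smallness on a wide sector improves itself, which appears here as Lemma \ref{LemProp}(c).

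\section{An auxiliary result}\label{AppAux}

\begin{lem}\label{LemAux}
Let $Z_1,\dots,Z_n$ be standard normal variables satisfying Condition D, and put $G(u):=n^{-1}\sum_iI_{\{Z_i>u\}}$. There are $\eps_n\to0$, depending only on $r$ and $C$, and a random real polynomial $P$ of degree $o(\log n)$ such that, with probability at least $1-\eps_n$,
\begin{align}
|P(z)|&\le n^{\eps_n}&&\text{for }|z|\le R/\eps_n,\label{Size}\\
|G(u)-A_P(u)|&\le n^{\eps_n}\sqrt{\Psi(u)/n}&&\text{for }1/n\le\Psi(u)\le1/2.\label{Rest}
\end{align}
If $r(h)\log h\to0$, the bound in \eqref{Size} can be replaced by $\eps_n/R$.
\end{lem}

\begin{proof}
Let $N$ be standard normal and let $H_q(z):=E(z+\ii N)^q$ be the Hermite polynomials. Suppose that $f$ is orthogonal in $L^2(\varphi)$ to all polynomials of degree less than $q$. By Mehler's formula, $|Ef(N)f(N')|\le|\varrho|^qEf^2(N)$ for a standard normal pair with correlation $\varrho$. Use the Cauchy--Schwarz inequality for lags up to $h$ and Condition D for larger lags. This gives
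\begin{equation}\label{Var}
E\Bigl(\frac1n\sum_{i=1}^nf(Z_i)\Bigr)^2\le\Bigl\{\frac{2h+1+2C(1+L)}n+r(h)^q\Bigr\}Ef^2(N).
\end{equation}
For large $n$ put $Q:=\lceil L/\log(1/r(L))\rceil$. Then $Q=o(L)$ and $r(L)^Q\le1/n$. Define
\[
\xi_q:=\frac1n\sum_{i=1}^n\frac{H_q(Z_i)}{\sqrt{q!}},\qquad P:=\sum_{q=1}^Q\xi_q\,\frac{H_{q-1}}{\sqrt{q!}} .
\]

By Minkowski's inequality $|H_q(z)|\le(|z|+\sqrt q)^q$. Fix $K$ and put $x:=(K+1)^2L$. Then
\begin{equation}\label{SupP}
R\;E\sup_{|z|\le KR}|P(z)|\le\sum_{q=1}^Q\Bigl(\frac{x^q}{q!}\,E\xi_q^2\Bigr)^{1/2}.
\end{equation}
Here $E\xi_q^2\le1$, and $x^q/q!\le(ex/Q)^Q=n^{o(1)}$ because $Q=o(L)$. So \eqref{SupP} is at most $n^{o(1)}$. If $r(h)\log h\to0$, we use \eqref{Var} with $h=\sqrt n$ instead. Then \eqref{SupP} is at most
\[
n^{-1/4+o(1)}+\sum_{q\ge1}\frac{\{x\,r(\sqrt n)\}^{q/2}}{\sqrt{q!}},
\]
which tends to zero. Both versions of \eqref{Size} follow from Markov's inequality, on letting $K\to\infty$ slowly.

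Since $\int_u^\infty H_q\varphi=\varphi(u)H_{q-1}(u)$, we have
\[
G(u)-A_P(u)=\frac1n\sum_{i=1}^nf_u(Z_i),
\]
where $f_u$ is the indicator of $(u,\infty)$ minus its projection on the polynomials of degree at most $Q$. For $1\le l\le\lceil n/2\rceil$ put $u_l:=\Psi^{-1}(l/n)$ and $Y_l:=n(G-A_P)(u_l)$, and put $Y_0:=0$. By \eqref{Var} with $h=L$,
\[
E(Y_l-Y_{l'})^2=O(L)\,|l-l'| .
\]
Each $Y_l$ is a sum of $O(L)$ increments over dyadic blocks, at most one of each length. The Cauchy--Schwarz inequality therefore gives $E\max_{l\le2^k}Y_l^2=O(L^32^k)$. Dividing by $2^k$ and summing over $k$, we get $E\max_lY_l^2/l=O(L^4)$. This proves \eqref{Rest} at the points $u_l$.

Between neighbouring points $u_l$ the function $G$ is monotone. By \eqref{Stein}, \eqref{Size} and Cauchy's estimate, $A_P$ varies there by at most $n^{-1+o(1)}$. So \eqref{Rest} holds on the whole range, after enlarging $\eps_n$.
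\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Berman(1964)]{Be64} Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.

\bibitem[B\"ucher and Jennessen(2024)]{BJ24} B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} 30, 46--71.

\bibitem[Cohn and Lins(2005)]{CL05} Cohn, T.A. and Lins, H.F. (2005). Nature's style: naturally trendy. \emph{Geophys. Res. Lett.} 32, L23402.

\bibitem[de Haan et al.(2015)]{HKN15} de Haan, L., Klein Tank, A. and Neves, C. (2015). On tail trend detection: modeling relative risk. \emph{Extremes} 18, 141--178. arXiv:1106.4149.

\bibitem[Dehling and Taqqu(1989)]{DT89} Dehling, H. and Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. \emph{Ann. Statist.} 17, 1767--1783.

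\bibitem[Efron(2007)]{Ef07} Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.

\bibitem[Einmahl et al.(2016)]{EHZ16} Einmahl, J.H.J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Stat. Soc. B} 78, 31--51.

\bibitem[Einmahl et al.(2022)]{EFHNZ22} Einmahl, J.H.J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \emph{Ann. Statist.} 50, 30--52.

\bibitem[Hall and Welsh(1984)]{HW84} Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

\bibitem[Kulik and Soulier(2011)]{KS11} Kulik, R. and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. \emph{Stochastic Process. Appl.} 121, 109--134.

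\bibitem[Lepskii(1990)]{Le90} Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Li and Peng(2026)]{LP26} Li, S. and Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

\bibitem[Loday-Richaud(2016)]{LR16} Loday-Richaud, M. (2016). \emph{Divergent Series, Summability and Resurgence II}. Springer.

\bibitem[Maruyama(1949)]{Ma49} Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. \emph{Mem. Fac. Sci. Kyushu Univ. A} 4, 45--106.

\bibitem[Mefleh et al.(2020)]{MBDK20} Mefleh, A., Biard, R., Dombry, C. and Khraibani, Z. (2020). Trend detection for heteroscedastic extremes. \emph{Extremes} 23, 85--115.

\bibitem[Mittal and Ylvisaker(1975)]{MY75} Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.

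\bibitem[Olver et al.(2010)]{NIST} Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem[Ransford(1995)]{Ra95} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Scheffel et al.(2025)]{SOS25} Scheffel, I., Oesting, M. and Stupfler, G. (2025). Central limit theory for Peaks-over-Threshold partial sums of long memory linear time series. arXiv:2506.20789.

\bibitem[Schwartzman(2010)]{Sc10} Schwartzman, A. (2010). Comment on ``Correlated $z$-values and the accuracy of large-scale statistical estimates'' by B. Efron. \emph{J. Amer. Statist. Assoc.} 105, 1059--1063.

\bibitem[Sun and Stephens(2018)]{SS18} Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

\bibitem[Yajima(1988)]{Ya88} Yajima, Y. (1988). On estimation of a regression model with long-memory stationary errors. \emph{Ann. Statist.} 16, 791--807.

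\end{thebibliography}

\end{document}
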